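# Adaptive Price Optimization via Network Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study price optimization over $T$ days, in which each day's prices are chosen after that day's external variables are observed and may affect demand on later days. The external variables may follow any stochastic process that is unaffected by prices and can be simulated from any history. Our main result concerns problems in which consecutive days interact through one binary decision, such as whether to run a promotion. If daily profits are bounded by 1 and can be evaluated, we find a policy within $\varepsilon$ of the optimal total profit in quasi-polynomial time $2^{O(\log^5(T/\varepsilon))}$. This class contains optimal stopping with bounded rewards, for which all earlier general bounds known to us are exponential in $T$ or in $1/\varepsilon$. The algorithm solves a maximum flow problem on the scenario tree in polylogarithmically many rounds of conditional expectations. Our second result allows $M$ products with $K$ prices each and cross effects over any time lag. If the cross effects are additive, deterministic and of substitute type, and margins and demands are nonnegative, we find a $(1-\varepsilon)$-optimal policy in time $\mathrm{poly}(M,T)\,K^{O(1/\varepsilon^2)}$.

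## 1 Introduction

Ito and Fujimaki [10] showed that maximizing profit over substitute goods with additive demand is a minimum cut problem. Their retail experiment plans prices for 20 days with a model in which demand depends on earlier prices and on the temperature. The plan is fixed in advance, on the basis of forecasts. A retailer can do better by reacting to what it observes, and for this it needs a *policy*, which maps observed histories to prices.

Optimizing over policies is still a minimum cut problem, but the network now contains a copy of the daily network for every possible history. It is exponentially large in the horizon $T$. Sampling does not remove this difficulty by itself. The value of a decision is an expectation of maxima of expectations, nested $T$ times, and the cost of simulation is exponential in the depth of nesting. Even for optimal stopping, the best general guarantee known to us reduces this depth only to order $1/\varepsilon$ for error $\varepsilon$ [3].

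The goal of this paper is to find good cuts in such networks without building them. We assume only that the external process does not depend on prices and can be simulated. It need not be Markov or low-dimensional.

Our main contribution is to reduce the depth of nesting to $O(\log^4(T/\varepsilon))$ when daily profits are bounded and consecutive days share one binary decision (Theorem 2). This gives a quasi-polynomial algorithm for such pricing problems and for bounded optimal stopping. It also extends to pricing from a small menu with few price changes, under any demand model (Corollary 10).

The proof uses the fact that the network is then a tree. However long an augmenting path is, it is determined by its two ends and its highest node. A near-maximum flow can therefore be spread over paths with polynomially bounded density. A parallel packing algorithm then finds a logarithmic fraction of this flow in $O(\log^2(T/\varepsilon))$ rounds. Repeating this on the residual network makes the error decay geometrically.

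Our second contribution is an approximation scheme for any number of products with deterministic substitution effects across products and days, assuming nonnegative margins and demands (Theorem 4). Its cost is exponential in $1/\varepsilon^2$, but the number of scenarios sampled per price depends on neither $M$ nor $T$.

## 2 Literature review

Multi-product pricing with cross-item and cross-day effects has been optimized for deterministic demand [5, 10], and adaptive prices for substitutes have been obtained by policy learning [16]. For general multistage problems, the guarantees for sparse sampling and sample average approximation are exponential in the number of stages [11, 15]. The same holds for multilevel Monte Carlo applied to nested expectations [7, 17]. Regression methods for optimal stopping [12] depend on the quality of a chosen basis.

The closest work is that of Chen and Goldberg [3]. They related optimal stopping to maximum flow and minimum cut on the scenario tree, and gave an algorithm that is polynomial in $T$ for fixed $\varepsilon$ and exponential in $1/\varepsilon$. Their method repeatedly pushes flow without cancelling earlier flow. Ours works in the residual network, which is what makes geometric convergence possible. Its inner loop is a version of the parallel packing method of Luby and Nisan [13] and Young [18]. The reduction from few decision changes to repeated stopping, used in Corollary 10, also appears in Chen [4].

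Theorem 4 combines two known ideas. One is the convex extension of submodular functions on products of chains [1]. The other is to evaluate a stochastic gradient method on a scenario tree only where it is needed, as done for online packing [2] and for convex multistage programs [19].

## 3 Adaptive price optimization and submodularity

Let $r_t$ be the external variables of day $t$. They take finitely many values, and none of our bounds depends on how many. A *node* is a history $u=(r_1,\dots,r_t)$ of probability $P(u)>0$, and $t(u)$ is its day. We condition on $r_1$, so the nodes form a rooted tree with $\sum_uP(u)=T$. The parent of $u$ is $u^-$, and $v\succeq u$ means that $v$ is $u$ or a descendant of $u$. For a function $y$ on nodes, let

$$(\mathsf Ey)_u=\sum_{v:\,v^-=u}\frac{P(v)}{P(u)}\,y_v,$$

which is zero on day $T$.

Given any node $u$, a *simulator* returns a child $v$ with probability $P(v)/P(u)$. A simulator call, an evaluation of the model, an operation on a history and an arithmetic operation (including $\exp$) each take unit time. A *policy* assigns a decision to every node, and $\mathrm{OPT}$ is the largest expected total profit of a policy.

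**Definition 1** (Two-mode problem). A mode $z_u\in\{0,1\}$ is chosen at every node and earns $\pi_u(z_{u^-},z_u)\in[-1,1]$. At the root, $\pi_u$ does not depend on its first argument.

For example, the mode may say whether the store runs a promotion. Today's mode determines the admissible prices, and yesterday's mode shifts today's demand. There may be any number of products. If they are substitutes within each day, every value $\pi_u(z',z)$ is computed by one minimum cut [10].

**Theorem 2.** *Consider a two-mode problem, let $\varepsilon\in(0,1)$, and put $n=\lceil100T/\varepsilon\rceil$. Then $\mathrm{OPT}$ can be estimated with root-mean-square error at most $\varepsilon$ in time $2^{O(\log^5n)}$. A randomized policy with expected total profit at least $\mathrm{OPT}-\varepsilon$ can be executed within the same time bound.*

In our second model, product $i\in\{1,\dots,M\}$ has cost $c_i$ and candidate prices $P_{i1}<\dots<P_{iK}$, with $K\ge2$. At a node $u$ of day $t$, its demand is

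$$q_{it}=g_{it}(p_{it},u)+\sum_{(j,s)\ne(i,t),\ s\le t}f_{itjs}(p_{js}).\tag{1}$$

The gross profit is $\ell=\sum_{i,t}(p_{it}-c_i)q_{it}$. The own-price term $g_{it}$ is arbitrary. As in [10], the cross effects $f_{itjs}$ do not depend on the external variables.

**Definition 3** (Substitute-goods property, after [10]). Model (1) has the *substitute-goods property* if every $f_{itjs}$ is nondecreasing.

**Theorem 4.** *Suppose that (1) has the substitute-goods property, that $P_{i1}\ge c_i$ for all $i$, and that demand is nonnegative for all candidate prices and histories. For $\varepsilon\in(0,1)$, a randomized policy with expected profit at least $(1-\varepsilon)\mathrm{OPT}$ can be executed in time $\mathrm{poly}(M,T)\,K^{O(1/\varepsilon^2)}$. Each price is computed from $K^{O(1/\varepsilon^2)}$ sampled scenarios.*

The substitute-goods property cannot be dropped from Theorem 4 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With one day, prices in $\{0,1\}$, zero costs and $q_i=\sum_{j\neq i}w_{ij}(1-p_j)$, the problem is maximum directed cut, which is NP-hard to approximate within some constant factor [8].

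Section 4 develops the algorithm for Theorem 2. Section 5 gives its consequences and the algorithm for Theorem 4. The proofs are in the Appendix.

## 4 Network flow-based algorithm for two-mode problems

### 4.1 Minimum cut formulation

On a tree, the profit can always be made supermodular by renaming the modes. Proceeding from the root, we exchange the two names at $u$ whenever

$$\pi_u(0,0)+\pi_u(1,1)<\pi_u(0,1)+\pi_u(1,0).$$

The names at $u$ depend only on its history and are found in time $O(T)$. After renaming, define

$$s_u=\pi_u(1,1)-\pi_u(0,0),\qquad \underline y_u=\pi_u(1,0)-\pi_u(0,0),\qquad \overline y_u=\pi_u(1,1)-\pi_u(0,1).$$

These numbers lie in $[-2,2]$ and satisfy $\underline y_u\le\overline y_u$. At the root, $\underline y_u=\overline y_u=0$. Checking the four cases gives

$$\pi_u(z',z)=\pi_u(0,0)+s_uz-\max_{\underline y_u\le\xi\le\overline y_u}\xi\,(z-z').\tag{2}$$

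Call $y=(y_u)$ *feasible* if $\underline y\le y\le\overline y$. Define its *excess* and its *bound* by

$$e_u(y)=s_u-y_u+(\mathsf Ey)_u,\qquad U(y)=\sum_uP(u)\big(\pi_u(0,0)+e_u(y)^+\big),\tag{3}$$

where $x^+=\max(x,0)$ and $x^-=\max(-x,0)$ for a real number $x$. Feasibility implies $|e_u|\le6$.

The *residual network* of a feasible $y$ has a source, a sink, and the following arcs for each node $u$. The root has only the first two.

| arc $a$ | from | to | $\gamma_a$ |
|---|---|---|---|
| $u^{\rm in}$ | source | $u$ | $e_u(y)^+$ |
| $u^{\rm out}$ | $u$ | sink | $e_u(y)^-$ |
| $u^{\uparrow}$ | $u$ | $u^-$ | $\overline y_u-y_u$ |
| $u^{\downarrow}$ | $u^-$ | $u$ | $y_u-\underline y_u$ |

For each of these arcs we put $P(a)=P(u)$. The capacity of $a$ is $P(a)\gamma_a$.

**Proposition 5.** *For feasible $y$, the gap $\Delta(y):=U(y)-\mathrm{OPT}$ equals the maximum flow value of the residual network. Moreover, $0\le\Delta(y)\le6T$.*

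It therefore suffices to find a feasible $y$ with a small gap and to estimate $U(y)$.

### 4.2 Flows of bounded density

A *route* is a triple $\rho=(u,w,v)$ with $u\succeq w$ and $v\succeq w$. It uses the arc $u^{\rm in}$, the upward arcs from $u$ to $w$, the downward arcs from $w$ to $v$, and $v^{\rm out}$. The two parts may run along the same tree edges. A route has at most $2T$ arcs, and we give it the weight

$$\mu(\rho)=P(u)P(v)/P(w).$$

A *route flow* $\varphi\ge0$ sends the amount $\mu(\rho)\varphi_\rho$ along each route $\rho$. Its value and its load on an arc are

$$|\varphi|=\sum_\rho\mu(\rho)\varphi_\rho,\qquad L_a(\varphi)=\frac1{P(a)}\sum_{\rho\ni a}\mu(\rho)\varphi_\rho.\tag{4}$$

Every node has at most $T$ ancestors, itself included, and $\sum_{v\succeq w}P(v)\le TP(w)$. Hence

$$\sum_{\rho\ni a}\mu(\rho)\le T^3P(a).\tag{5}$$

The next proposition is the reason why the size of the tree does not affect the number of rounds.

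**Proposition 6.** *For feasible $y$ and $\sigma>0$, there is a route flow $\varphi^*$ such that*

$$L_a(\varphi^*)\le\gamma_a\ \text{ for all }a,\qquad \varphi^*_\rho\le36/\sigma\ \text{ for all }\rho,\qquad|\varphi^*|\ge\Delta(y)-T\sigma.$$

### 4.3 Parallel augmentation

With $n$ as in Theorem 2, set

$$\sigma=n^{-2},\qquad\kappa=\lceil1+\ln(14/\sigma)\rceil,\qquad J=\lceil10\kappa\ln n\rceil.$$

Let $N$ be the least integer with $(1+1/\kappa)^N\sigma/(\kappa T^3)\ge36/\sigma$. Both $N$ and $J$ are $O(\log^2n)$. We write $[x]_a^b$ for the projection of $x$ onto $[a,b]$.

Algorithm 1 starts with a small flow on every route and lets it grow for as long as the route is short. The length of an arc is exponential in its load.

---

**Algorithm 1** Parallel augmentation

**Input:** A feasible $y$. **Output:** A feasible $y'$.

1. Set $\varphi^0_\rho=\sigma/(\kappa T^3)$ for every route $\rho$.
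2. For $m=0,\dots,N-1$, set for all arcs $a$ and routes $\rho$

$$\lambda_a^m=\exp\Big(\kappa\Big(\frac{L_a(\varphi^m)}{\gamma_a+\sigma}-1\Big)\Big),\qquad\varphi_\rho^{m+1}=\varphi_\rho^m\Big(1+\frac1\kappa\Big[2-2\sum_{a\in\rho}\lambda_a^m\Big]_0^1\Big).\tag{6}$$

3. Return $y'_u=\big[\,y_u+\tfrac12L_{u^\uparrow}(\varphi^N)-\tfrac12L_{u^\downarrow}(\varphi^N)\big]_{\underline y_u}^{\overline y_u}$, with $y'_u=0$ at the root.

---

**Proposition 7.** *The output of Algorithm 1 satisfies*

$$\Delta(y')\le\Big(1-\frac1{10\kappa}\Big)\Delta(y)+4T\sigma.$$

Let $y^J$ be the result of applying Algorithm 1 $J$ times, starting from $\underline y$. We have $T\le\varepsilon n/100$, and $\kappa\le0.14n$ because $n\ge100$. Propositions 5 and 7 therefore give

$$0\le U(y^J)-\mathrm{OPT}\le\frac{6T}n+40\kappa T\sigma\le\frac\varepsilon2.\tag{7}$$

### 4.4 Evaluation by simulation

We never run Algorithm 1 on the whole tree. It serves to define the number $U(y^J)$ through $O(JN)$ levels of conditional expectations, which we estimate by multilevel Monte Carlo [7, 17]. We use the following form of that method.

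Consider real-valued functions $F_1,\dots,F_D$ on finite sets. Call them a *$Q$-system of depth $D$*, for $Q\ge2$, if every value has a representation

$$F_d(\omega)=\mathbb E\big[G\big(F_{d_1}(\omega_1),\dots,F_{d_m}(\omega_m)\big)\big],\qquad d_1,\dots,d_m<d,\quad0\le m\le Q,\tag{8}$$

with two properties:

- Given $d$ and $\omega$, the random list $(G,d_1,\omega_1,\dots,d_m,\omega_m)$ can be drawn in time $Q$.
- The function $G:\mathbb R^m\to[-Q,Q]$ is $Q$-Lipschitz in each argument and can be evaluated in time $Q$.

**Proposition 8.** *Any value of a $Q$-system of depth $D$ can be estimated with root-mean-square error at most $\eta\le1$ in time $Q^{O(D)}\eta^{-3}$.*

**Proposition 9.** *The number $U(y^J)$ is a value of an $n^{O(1)}$-system of depth $O(\log^4n)$.*

Together with (7), these propositions give the estimate in Theorem 2. The policy compares the estimated values of the two modes on each day.

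## 5 Further pricing problems

### 5.1 Optimal stopping and limited price changes

In an optimal stopping problem, one day is chosen adaptively and a history-dependent reward $Z_u\in[0,1]$ is collected on that day. This is a two-mode problem. The root earns $Z_uz$, and at every other node

$$\pi_u(0,1)=Z_u,\qquad\pi_u(1,0)=-1,\qquad\pi_u(0,0)=\pi_u(1,1)=0.\tag{9}$$

Indeed, each return to mode 0 costs at least as much as the next reward can earn. So a policy earns at most the reward of its first move to mode 1, and staying in mode 1 attains this. Theorem 2 thus applies to every such stopping problem. Iterating it gives a result with no assumption on the form of demand.

**Corollary 10.** *Suppose that each day's price vector is chosen from a menu of $A$ vectors and may change at most $k\ge1$ times. Let the total profit be any function of all prices and external variables with values in $[0,1]$. Then the conclusions of Theorem 2 hold with time $2^{O(k\log^5n')}$, where $n'=\lceil100kAT/\varepsilon\rceil$.*

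The time is quasi-polynomial when $k$ is polylogarithmic and $A$ is quasi-polynomial in $T/\varepsilon$. The profit may include complementary goods, reference prices and stock-outs.

### 5.2 Many substitute goods

For Theorem 4 we use the binary encoding of [10]. For $\alpha=(i,t,k)$ with $1\le k<K$, let $x_\alpha=1$ if $p_{it}>P_{ik}$ and $x_\alpha=0$ otherwise, and put $t(\alpha)=t$. Along a scenario $u_1,\dots,u_T$, expanding (1) gives

$$\ell=\ell_0+\sum_\alpha b_\alpha(u_{t(\alpha)})\,x_\alpha+\sum_{\{\alpha,\beta\}}w_{\alpha\beta}\,x_\alpha x_\beta,\tag{10}$$

where $\ell_0$ does not depend on prices. The effect $f_{itjs}$ contributes

$$(P_{i,k+1}-P_{ik})\big(f_{itjs}(P_{j,l+1})-f_{itjs}(P_{jl})\big)\ge0$$

to the weight of the pair $\{(i,t,k),(j,s,l)\}$. The weights are thus deterministic and nonnegative. The coefficient $b_\alpha$ is known on day $t(\alpha)$, since its terms from later days are deterministic. Put $d_\alpha=\sum_\beta w_{\alpha\beta}$.

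A *fractional policy* has values $x_\alpha(u)\in[0,1]$ for $t(u)=t(\alpha)$ that are nonincreasing in $k$. The $K-1$ values for one product at one node form a *block*. Let $\chi(a,b)$ equal $1$, $\frac12$ or $0$ according as $a<b$, $a=b$ or $a>b$.

---

**Algorithm 2** Adaptive pricing of substitute goods

**Input:** Model (1) and $\varepsilon$. **Output:** A randomized policy.

1. Set $H=\lceil4/\varepsilon^2\rceil$ and $\eta=H^{-1/2}$. In each block, let $x^1$ maximize $\sum_\alpha b_\alpha x_\alpha$.
2. For $m=1,\dots,H$ and each $(\alpha,u)$, draw $\beta$ with probability $w_{\alpha\beta}/d_\alpha$. Draw a scenario through $u$, and let $v$ be its node on day $t(\beta)$. Set $\hat g^m_\alpha(u)=d_\alpha\,\chi(x^m_\alpha(u),x^m_\beta(v))$, or $0$ if $d_\alpha=0$. In each block, let $x^{m+1}$ maximize

$$\sum_\alpha\Big((b_\alpha+\hat g^m_\alpha)\,x_\alpha-\frac{d_\alpha}{2\eta}(x_\alpha-x_\alpha^m)^2\Big).\tag{11}$$

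3. Draw $m\in\{1,\dots,H\}$ and $\theta\in[0,1]$ uniformly, once for the whole horizon. At node $u$, post the prices encoded by $\mathbf 1[x^m_\alpha(u)>\theta]$.

---

Ties are broken by a fixed rule. Values are computed only when they are needed, and each random draw is stored when it is first made.

## 6 Conclusion

We have shown that adaptive pricing with bounded daily profits and one binary link between days, which includes bounded optimal stopping, can be approximated in time quasi-polynomial in both the horizon and the inverse error. For many substitute goods with deterministic cross effects and nonnegative margins and demands, we have given a polynomial-time approximation scheme.

These are complexity results, and we make no claim about practical speed. We have not obtained a quasi-polynomial dependence on $1/\varepsilon$ in the setting of Theorem 4. There an augmenting path can change direction many times, and Proposition 6 does not apply. It also remains open whether two-mode problems can be approximated in time polynomial in $T$ and $1/\varepsilon$.

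# Appendix

### Proof of Proposition 5

By (2), the expected profit of a policy $z$ is at most

$$\sum_uP(u)\big(\pi_u(0,0)+s_uz_u-y_u(z_u-z_{u^-})\big)=\sum_uP(u)\big(\pi_u(0,0)+e_u(y)z_u\big)\le U(y).\tag{12}$$

Hence $\Delta(y)\ge0$. Comparison with the policy $z=0$ gives $\Delta(y)\le\sum_uP(u)e_u(y)^+\le6T$.

Consider any source–sink flow carrying $P(a)L_a$ on each arc $a$. Let $\tilde y_u=y_u+L_{u^\uparrow}-L_{u^\downarrow}$, with $\tilde y_u=0$ at the root. Flow conservation at $u$, divided by $P(u)$, reads

$$e_u(\tilde y)=\big(e_u(y)^+-L_{u^{\rm in}}\big)-\big(e_u(y)^--L_{u^{\rm out}}\big).\tag{13}$$

This identity does not use the capacities.

Now take a maximum flow. Then $\tilde y$ is feasible. Both brackets in (13) are nonnegative and at least one is zero, so $U(y)-U(\tilde y)$ equals the flow value.

Let $S$ be the set of nodes reachable from the source by arcs of positive capacity in the residual network of $\tilde y$. The sink is not reachable, because the flow is maximum. So $S$ contains every node of positive excess and no node of negative excess. If $u\in S$ and $u^-\notin S$, then $\tilde y_u=\overline y_u$. If $u\notin S$ and $u^-\in S$, then $\tilde y_u=\underline y_u$.

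For the indicator $z$ of $S$, the value $\tilde y_u$ therefore attains the maximum in (2) at every node, and the last inequality in (12) is tight for $\tilde y$. Hence $U(\tilde y)=\mathrm{OPT}$. ∎

### Proof of Proposition 6

Decompose a maximum flow into simple source–sink paths, discarding cycles [9]. A simple path in a tree ascends and then descends, so each path is a route.

Among the paths with highest node $w$, let $X(u,w)$ be the amount that enters at $u$, let $Y(w,v)$ be the amount that leaves at $v$, and let $m(w)$ be the total amount. The source and sink capacities give $X(u,w)\le6P(u)$ and $Y(w,v)\le6P(v)$.

Discard the paths whose highest node $w$ has $m(w)<\sigma P(w)$. This loses at most $T\sigma$. For every remaining $w$, replace its paths by sending

$$X(u,w)Y(w,v)/m(w)$$

along $(u,w,v)$, for all $u,v\succeq w$. This preserves $X$ and $Y$ at $w$. The loads of source and upward arcs depend only on $X$, and those of downward and sink arcs depend only on $Y$. So the replacement changes no load and preserves the value. Finally,

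$$\varphi^*_{(u,w,v)}=\frac{X(u,w)Y(w,v)}{m(w)\,\mu(u,w,v)}\le\frac{36P(w)}{m(w)}\le\frac{36}\sigma.\qquad∎$$

### Proof of Proposition 7

Write $\hat\gamma_a=\gamma_a+\sigma$, $L^m_a=L_a(\varphi^m)$ and $\lambda^m(\rho)=\sum_{a\in\rho}\lambda^m_a$. Define $\lambda^N_a$ by (6) as well. Flows, loads and lengths are nondecreasing in $m$.

*Loads.* By (5), $L_a^0\le\sigma/\kappa$. If $L_a^m\ge\hat\gamma_a$, then $\lambda_a^m\ge1$ and no route through $a$ grows. Otherwise the load grows by a factor of at most $1+1/\kappa$. Hence

$$L_a^m\le2\hat\gamma_a,\qquad0\le L_a^{m+1}-L_a^m\le\hat\gamma_a/\kappa.\tag{14}$$

*Lengths.* Let $\Psi^m=\sum_aP(a)\hat\gamma_a\lambda_a^m$. The arcs of one node have $\sum\hat\gamma_a\le6+4+4\sigma\le14$, and $\lambda_a^0\le e^{1-\kappa}\le\sigma/14$. Thus $\Psi^0\le T\sigma$.

Since $e^x-1\le2x$ on $[0,1]$, (14) gives

$$\hat\gamma_a(\lambda_a^{m+1}-\lambda_a^m)\le2\kappa\lambda_a^m(L_a^{m+1}-L_a^m).$$

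Multiply by $P(a)$ and sum. Only routes with $\lambda^m(\rho)<1$ grow, so

$$\Psi^{m+1}-\Psi^m\le2\kappa\sum_\rho\mu(\rho)(\varphi_\rho^{m+1}-\varphi_\rho^m)\lambda^m(\rho)\le2\kappa\big(|\varphi^{m+1}|-|\varphi^m|\big).$$

Therefore

$$\Psi^N\le T\sigma+2\kappa|\varphi^N|.\tag{15}$$

*Value.* Take $\varphi^*$ from Proposition 6. A route with $\lambda^N(\rho)\le\frac12$ has grown by the full factor $1+1/\kappa$ in every round. By the choice of $N$, it satisfies $\varphi^N_\rho\ge36/\sigma\ge\varphi^*_\rho$. Every other route has $2\lambda^N(\rho)>1$. Hence

$$|\varphi^*|\le|\varphi^N|+2\sum_\rho\mu(\rho)\varphi_\rho^*\lambda^N(\rho)=|\varphi^N|+2\sum_aP(a)L_a(\varphi^*)\lambda_a^N\le|\varphi^N|+2\Psi^N.$$

With (15) and $|\varphi^*|\ge\Delta(y)-T\sigma$, this yields

$$\Delta(y)\le3T\sigma+5\kappa|\varphi^N|.\tag{16}$$

*Update.* Let $\tilde y$ be the vector in step 3 before projection. It comes from the flow $\varphi^N/2$, whose loads are at most $\gamma_a+\sigma$ by (14). Both brackets in (13) are then at least $-\sigma$, and so

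$$e_u(\tilde y)^+\le e_u(y)^+-\tfrac12L^N_{u^{\rm in}}+\sigma.$$

The projection moves each $\tilde y_u$ by at most $\sigma$, and hence each excess by at most $2\sigma$. Since $\sum_uP(u)L^N_{u^{\rm in}}=|\varphi^N|$, we obtain

$$U(y')\le U(y)-\tfrac12|\varphi^N|+3T\sigma.$$

Substituting (16) proves the claim. ∎

### Proof of Proposition 8

We use induction on $d$. Suppose that, for every $l\ge0$, the values of $F_1,\dots,F_{d-1}$ can be estimated with root-mean-square error $2^{-l}$ in time $B8^l$, where $B\ge1$. For $d=1$ we may take $B=1$.

Draw the list in (8), and let $Y$ be the value of $G$ at the exact arguments. Let $Y_l$ be its value when each argument is estimated with error $2^{-l}$, and put $Y_{-1}=0$. Minkowski's inequality gives $\|Y_l-Y\|_2\le Q^22^{-l}$. Thus, with the same list used for both terms,

$$\|Y_l-Y_{l-1}\|_2\le3Q^22^{-l}.$$

For $l=0$ this follows from $|G|\le Q$.

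Let $h$ be the least integer with $Q^22^{-h}\le\eta/2$. For each $l=0,\dots,h$, average $72\cdot6^{h-l}$ independent copies of $Y_l-Y_{l-1}$, and add these independent averages. The result has mean $\mathbb EY_h$, so its bias is at most $\eta/2$. Its variance is at most

$$\sum_{l=0}^h\frac{9Q^44^{-l}}{72\cdot6^{h-l}}=\frac{Q^44^{-h}}8\sum_{l=0}^h\Big(\frac23\Big)^{h-l}\le\frac{\eta^2}8.$$

The root-mean-square error is therefore at most $\eta$. The time is

$$\sum_{l=0}^hO\big(6^{h-l}QB8^l\big)=O(QB8^h)=O(Q^7)\,B\eta^{-3}.$$

Each level thus multiplies $B$ by $O(Q^7)$. ∎

### Proof of Proposition 9

For each of the $J$ applications of Algorithm 1, list the functions

$$y,\quad e(y),\quad\varphi^0,\quad L(\varphi^0),\quad\dots,\quad\varphi^N,\quad L(\varphi^N).$$

Then append $y^J$, $e(y^J)$ and $U(y^J)$. The list has length $O(JN)=O(\log^4n)$.

Its values lie in known ranges: $|y_u|\le2$, $|e_u|\le6$, $0\le\varphi_\rho\le72/\sigma$ and $0\le L_a\le14$. In each formula below, we first project every argument onto its range, and every $\gamma_a$ onto $[0,6]$. This does not change exact values. It makes the formulas bounded on all real inputs.

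- The functions $\underline y$ and $\varphi^0$ are given explicitly. Every later $y_u$ is the Lipschitz function of three earlier values in step 3.
- The excess $e_u$ is the expectation of $s_u-y_u+y_v$ for a simulated child $v$. The last term is omitted on day $T$.
- In (6), the update of $\varphi_\rho$ is unchanged if each $\lambda_a^m$ is replaced by $\min(\lambda_a^m,1)$. This quantity is $(\kappa/\sigma)$-Lipschitz in the load and in $\gamma_a$, and $\gamma_a$ is a 1-Lipschitz function of one value of $y$ or $e$. So $\varphi_\rho^{m+1}$ is an $n^{O(1)}$-Lipschitz function of $O(T)$ earlier values.
- For the upward arc of a node $o$, (4) reads
$$L_{o^\uparrow}(\varphi)=\sum_{w:\,o^-\succeq w}\ \sum_{u\succeq o}\ \sum_{v\succeq w}\frac{P(u)}{P(o)}\frac{P(v)}{P(w)}\,\varphi_{(u,w,v)}.$$
For each proper ancestor $w$ of $o$, simulate one continuation from $o$ and an independent one from $w$. Sum $\varphi_{(u,w,v)}$ over all $u$ on the first and all $v$ on the second, including their starting nodes. The total has at most $T^3$ terms, and its expectation is the load. For $o^{\rm in}$, fix $u=o$ and also allow $w=o$. Downward and sink arcs are symmetric.
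- The bound $U(y^J)$ is the expectation of the sum of $\pi_u(0,0)+e_u(y^J)^+$ along one simulated scenario.

Each item has the form (8) with $Q=n^{O(1)}$. ∎

### Proof of Theorem 2

By Propositions 8 and 9, we can estimate $U(y^J)$ with error $\varepsilon/2$ in time $n^{O(\log^4n)}=2^{O(\log^5n)}$. By (7), the result estimates $\mathrm{OPT}$ with error at most $\varepsilon$.

For the policy, let $V(u,z)$ be the optimal expected profit of the days after $t(u)$, given history $u$ and mode $z$ at $u$. This is the optimum of a two-mode problem on the subtree of $u$. In that problem the root earns zero, and each child $v$ of the root earns $\pi_v(z,\cdot)$ whatever the root's mode is.

At $u$, estimate $V(u,0)$ and $V(u,1)$ with error $\varepsilon/(2T)$, using fresh randomness. This replaces $n$ by $O(n^2)$. Then choose the mode $z$ that maximizes $\pi_u(z_{u^-},z)$ plus the estimate of $V(u,z)$.

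Relative to the best value of $\pi_u(z_{u^-},z)+V(u,z)$, this choice loses at most the sum of the two absolute errors. Its expected loss is therefore at most $\varepsilon/T$. By Bellman's equation, the expected losses of the $T$ days add up to the total loss of the policy. ∎

### Proof of Corollary 10

Let $\mathbf p$ be a sequence of price vectors through day $t(u)$. Let $V_j(u,\mathbf p)$ be the optimal conditional expectation of the total profit when $j$ changes remain. Then $V_0$ is a single conditional expectation. On day $T$, every $V_j$ is the profit itself.

For $j\ge1$ and $t(u)<T$, the number $V_j(u,\mathbf p)$ is the value of a stopping problem on the subtree of $u$. Its rewards are $Z_u=0$ and, at proper descendants $v$,

$$Z_v=\max_pV_{j-1}(v,\mathbf p_{v,p}).$$

Here $p$ ranges over the menu, and $\mathbf p_{v,p}$ keeps the last price vector of $\mathbf p$ until it switches to $p$ on day $t(v)$. Making no further change corresponds to stopping on day $T$ with the same vector.

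Define $\tilde V_0=V_0$. For $j\ge1$, define $\tilde V_j$ as the projection onto $[0,1]$ of $U(y^J)$ for this stopping problem, with $\tilde V_{j-1}$ in place of $V_{j-1}$ and accuracy parameter $\varepsilon/k$. On day $T$, let $\tilde V_j$ be the profit. A stopping value is 1-Lipschitz in the supremum norm of the rewards. So (7) and induction give $|\tilde V_j-V_j|\le j\varepsilon/(2k)$.

The problems (9) need no renaming of modes. Their data $s,\underline y,\overline y$ are affine functions of $Z$, and they enter the formulas in the proof of Proposition 9 in a Lipschitz manner. We index those formulas additionally by $(u,\mathbf p)$ and add one level for each maximum over the menu. The optimum is the maximum of $V_k$ at the root over the first day's price vector. Its approximation is thus a value of an $(n')^{O(1)}$-system of depth $O(k\log^4n')$, and Proposition 8 gives the estimate.

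For the policy, there are at most $A$ options on each day. Estimate the value of each with error $\varepsilon/(AT)$ and choose the best. The loss is bounded as in Theorem 2, and $n'$ increases only polynomially. ∎

### Proof of Theorem 4

*Relaxation.* For a fractional policy $x$, let $F(x)$ be the expectation of (10) with each product $x_\alpha x_\beta$ replaced by $\min(x_\alpha,x_\beta)$. This is the Lovász extension [1, 14]. It agrees with the expected profit on policies. Thresholding $x$ at one uniform $\theta$ gives a policy with expected profit exactly $F(x)$.

*Total weight.* Let $W=\sum_{\{\alpha,\beta\}}w_{\alpha\beta}$. Since demand is nonnegative when all other prices are lowest, the demand for $(i,t)$ when all prices are highest is at least

$$\sum_{(j,s)}\big(f_{itjs}(P_{jK})-f_{itjs}(P_{j1})\big).$$

Its margin is at least $P_{iK}-P_{i1}$. Multiplying and summing over $(i,t)$ shows that always posting the highest prices earns at least $W$. Hence $W\le\mathrm{OPT}$.

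*Convergence.* We follow the analysis of composite mirror descent [6]. With sums over the pairs $(\alpha,u)$ such that $t(u)=t(\alpha)$, put

$$\langle x,x'\rangle=\sum P(u)\,x_\alpha(u)x'_\alpha(u),\qquad\|x\|^2=\sum P(u)\,d_\alpha x_\alpha(u)^2.$$

Let $x^*$ be an optimal policy. Then $\|x^*-x^1\|^2\le\sum_\alpha d_\alpha=2W$.

For all real $a,b,a',b'$, we have

$$\min(a',b')\le\min(a,b)+\chi(a,b)(a'-a)+\chi(b,a)(b'-b).$$

Apply this to each pair $\{\alpha,\beta\}$ along a scenario, and condition each resulting term on the node of its variable. The conditional coefficients are the means of $\hat g^m$ given $x^m$, so

$$F(x^*)-F(x^m)\le\mathbb E\big[\langle b+\hat g^m,\,x^*-x^m\rangle\mid x^m\big].\tag{17}$$

The optimality condition for (11) gives

$$\langle b+\hat g^m,x^*-x^{m+1}\rangle\le\frac{\|x^*-x^m\|^2-\|x^*-x^{m+1}\|^2-\|x^{m+1}-x^m\|^2}{2\eta}.$$

Since $0\le\hat g^m_\alpha\le d_\alpha$, we also have

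$$\langle\hat g^m,x^{m+1}-x^m\rangle\le\eta W+\frac{\|x^{m+1}-x^m\|^2}{2\eta}.$$

Add these two inequalities and sum over $m$. The choice of $x^1$ ensures $\langle b,x^{H+1}\rangle\le\langle b,x^1\rangle$, and therefore

$$\sum_{m=1}^H\langle b+\hat g^m,x^*-x^m\rangle\le\frac W\eta+H\eta W=2W\sqrt H.$$

By (17), the policy in step 3 loses at most $2W/\sqrt H\le\varepsilon\,\mathrm{OPT}$ in expectation.

*Execution.* The draws in step 2 may be regarded as a table fixed in advance, independently of the actual external variables. For each such table and each choice of $m$ and $\theta$, step 3 is a policy. Drawing entries on first use and storing them does not change their distribution.

A block of $x^{m+1}$ requires the same block of $x^m$, at most $K-1$ other blocks of $x^m$, and at most $K-1$ sampled scenarios. Problem (11) is a weighted isotonic regression with bounds in $K-1$ variables and takes $\mathrm{poly}(K)$ time. One price therefore needs $K^{O(H)}$ block updates and sampled scenarios. The weights and the deterministic parts of $b$ are tabulated once in time $\mathrm{poly}(M,K,T)$. Computing all $MT$ prices takes time $\mathrm{poly}(M,T)\,K^{O(1/\varepsilon^2)}$. ∎
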